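# Quasistatic dynamics for mean-field zero-sum games on graphs: odd cycles defeat every choice of speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

In an entropy-regularized two-player zero-sum game, mean-field Langevin dynamics finds the mixed Nash equilibrium once one player is much faster than the other. In this paper, we ask who should be faster than whom when several players play pairwise zero-sum games on a graph. The answer is governed by one number, the *odd separation* of the speeds, defined through walks of odd length. Every game is solved exponentially fast when this number is large enough, and no bounded value works for all games. Consequently, the quasistatic method works on a graph if and only if the graph is bipartite. For three players, we construct one smooth game on which the dynamics fails for every choice of constant speeds, in every quasistatic limit, and at every sufficiently low temperature.

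## 1 Introduction

Zero-sum games underlie adversarial methods in machine learning. Their losses are usually nonconvex, so one looks for mixed Nash equilibria, representing each mixed strategy by a population of Langevin particles (Domingo-Enrich et al., 2020). Two populations moving at the same speed can oscillate forever (Mourrat & Pillaud-Vivien, 2026). The quasistatic dynamics of Ma & Ying (2022) avoids this by keeping one player at its Gibbs response. The other player then follows the Wasserstein gradient flow of a convex free energy and converges from any initialization.

Now put the players on the vertices of a graph, with a zero-sum game on every edge. The regularized equilibrium is still unique, and it remains unique when some players are frozen. The quasistatic dynamics therefore still makes sense: one player moves while the others stay at their joint equilibrium. There are also many new options, since every player can have its own speed. Which of these options converge? Is there always one that does?

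In this paper, we show that the answer depends on parity. A chain of fast players can transmit a game between its two ends. If the chain has odd length, the ends become opponents, and their speeds must be separated. Along an odd cycle, the slowest player becomes its own opponent, and it cannot be faster than itself. We prove that odd chains are the only obstruction.

Our two contributions are the following.

1. We define the odd separation $\Lambda$ of a vector of speeds, which for two players is the usual time-scale ratio. For every game, large $\Lambda$ implies global exponential convergence. For every $R$, there is a game on which all speed vectors with $\Lambda\le R$ fail.

2. We deduce that convergent speeds exist for every game on a graph exactly when the graph is bipartite. On any other graph, a single game defeats all speeds, finite or infinite. For three players, the strategy spaces can be four-dimensional tori.

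## 2 Related work

Lu (2023) extended the theorem of Ma & Ying (2022) to a large finite speed ratio and obtained an exponential rate; see also An & Lu (2025). His Lyapunov function adds two optimality gaps, following finite-dimensional work such as Yang et al. (2020). Our convergence proof extends this idea to a hierarchy of subgames, with a different saddle functional at each level.

Wang & Chizat (2024) asked whether two players converge at equal speeds. Mourrat & Pillaud-Vivien (2026) gave a counterexample on $\mathbb R^2$, which Seo et al. (2026) transferred to the torus. It consists of two double wells with a strong bilinear coupling, whose fast rotation keeps each population concentrated. We borrow this oscillator and its averaging mechanism, and give a separate proof of the robust version that we need. Any two-player counterexample on a compact space is cured by changing the speeds. Our three-player example is not.

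Finite pairwise zero-sum games on graphs were studied by Daskalakis & Papadimitriou (2009), among others. For continuous games, Lu & Monmarché (2025) proved uniqueness of the regularized equilibrium and global convergence of a modified dynamics with time-averaged gradients. For the unmodified dynamics, Wang & Chizat (2026) proved local convergence, and Conger et al. (2025) proved global convergence under strong displacement monotonicity. We know of no earlier result deciding whether time-scale separation gives global convergence for nonconvex games with more than two players.

Multiple time scales were proposed for learning in finite games by Leslie & Collins (2003). For best-response dynamics in concave games, Ghosh (2026) gives general-sum examples that cycle at all speeds, and a bipartiteness criterion for a different class of scalar network games. The device of rescaling a variable to change its speed is standard; see, for example, Ha (2026).

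## 3 The quasistatic dynamics on a graph

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices. Player $i\in V$ chooses a distribution $p_i\in\mathcal P(\Omega_i)$, and $p=(p_i)_{i\in V}$ is called a profile. A *game on $G$* is a family of spaces and kernels satisfying the following assumption.

**Assumption 1.** Each $\Omega_i$ is a compact connected Riemannian manifold without boundary. The kernels $K_{ij}\in C^\infty(\Omega_i\times\Omega_j)$ satisfy $K_{ij}(x,y)=-K_{ji}(y,x)$ and vanish unless $ij\in E$.

Write $K_{ij}(p_i,p_j)=\iint K_{ij}\,dp_i\,dp_j$ and $S(p_i)=\int p_i\log p_i$. Player $i$ minimizes $\sum_jK_{ij}(p_i,p_j)+\beta^{-1}S(p_i)$. Its potential and its Gibbs response are

$$U_i(x,p)=\sum_j\int K_{ij}(x,y)\,p_j(dy),\qquad \pi_i[p]=\frac{e^{-\beta U_i(\cdot,p)}}{Z_i(p)}.$$

For profiles, $\|p-p'\|$ is the sum of the $L^1$ distances of the components, and $W_1(p,p')$ is the sum of their 1-Wasserstein distances. The Nikaidô–Isoda error of the unregularized game is

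$$\mathrm{NI}(p)=\sum_i\Big(\int U_i(x,p)\,p_i(dx)-\min_xU_i(x,p)\Big).$$

Any group of players has a unique joint response to the others. For the group of all players, this is known from Lu & Monmarché (2025).

**Proposition 1.** *For every $A\subseteq V$ and every profile $p$, there is a unique profile $q=Q_Ap$ such that $q_i=p_i$ for $i\notin A$ and $q_i=\pi_i[q]$ for $i\in A$. For $i\in A$, the map $p\mapsto\log q_i$ is Lipschitz from $W_1$ to the supremum norm.*

Taking $A=V$ gives the mixed Nash equilibrium $p^*$. To search for it, give player $i$ a relaxation time $\tau_i\ge0$, the inverse of its speed. Assume $\tau_{\max}=\max_i\tau_i>0$, and consider

$$\tau_i\,\partial_tp_i=\nabla\cdot\Big(p_i\nabla\big(U_i(\cdot,p)+\beta^{-1}\log p_i\big)\Big),\qquad i\in V.\tag{1}$$

When $\tau_i=0$, the equation means $p_i=\pi_i[p]$, and the initial value of $p_i$ is ignored. The *quasistatic flow with slow player $i$* is the case $\tau_i=1$ and $\tau_j=0$ for $j\ne i$. On a single edge, this is the flow of Ma & Ying (2022).

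**Proposition 2.** *For every initial profile, (1) has a unique weak solution. For $t>0$ all its densities are positive, and the equations with $\tau_i>0$ hold classically.*

A scalar model shows what can go wrong. Place variables $x,y_1,y_2,x'$ on a path, and let the middle two be at the equilibrium $\eta y_1=x-y_2$, $\eta y_2=y_1-x'$. The forces they exert on the ends are

$$(-y_1,\ y_2)=\frac{1}{1+\eta^2}\,(-x'-\eta x,\ x-\eta x').$$

For small $\eta$ this is nearly a rotation. On a triangle, $x$ and $x'$ can be two coordinates of the slow player, whose motion is then not a gradient flow.

An *odd walk* is a sequence $(i_0,\dots,i_s)$ with $s$ odd and consecutive vertices adjacent. Vertices may repeat, and $i_0=i_s$ is allowed. We define the **odd separation** of $\tau$ by

$$\Lambda(\tau)=\min_{(i_0,\dots,i_s)}\ \frac{\max_{0\le j\le s}\tau_{i_j}}{\min(\tau_{i_0},\tau_{i_s})}\ \in[1,\infty].\tag{2}$$

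The minimum is over odd walks with $\tau_{i_0},\tau_{i_s}>0$, and it is $\infty$ if there are none. Thus $\Lambda$ is small when some odd walk has ends of comparable speed and no much slower player in between. For two players, $\Lambda=\max(\tau_1/\tau_2,\tau_2/\tau_1)$.

**Proposition 3.** *If $\Lambda(\tau)$ is finite, it is attained by a walk of length at most $2n-1$. If $G$ is not bipartite, then $\Lambda(\tau)=1$ for every $\tau$. If $G$ is bipartite, with $\tau_i=1$ on one side and $\tau_i=\delta\le1$ on the other, then $\Lambda(\tau)=1/\delta$.*

## 4 Convergence analysis

Let $\kappa=\max_{i,j}\|\nabla_xK_{ij}\|_\infty$. By antisymmetry, $\kappa$ also bounds $\nabla_yK_{ij}$. Let $\lambda>0$ be such that

$$2\lambda\,\mathrm{KL}(q\,|\,\pi_i[p])\le\int\Big|\nabla\log\frac{q}{\pi_i[p]}\Big|^2dq\qquad\text{for all }i,\ p,\ q.\tag{3}$$

Such a constant exists. The normalized volume of a compact connected manifold satisfies a log-Sobolev inequality (Rothaus, 1981), and reweighting by $e^{-\beta U}$ reduces the constant by a factor of at most $e^{\beta\operatorname{osc}U}$ (Holley & Stroock, 1987). Put

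$$R_0=2+12\,n^3\kappa^2\beta^2/\lambda .$$

**Theorem 4 (main theorem).**

*(i) Fix a game on $G$ and $\beta>0$. If $\Lambda(\tau)\ge R_0^{\,n-1}$, then every solution of (1) satisfies, for some constant $C$ and all $t\ge0$,*

$$\|p(t)-p^*\|\le C\exp\Big(-\frac{\lambda t}{4\beta\tau_{\max}}\Big).$$

*(ii) Fix $R\in[1,\infty)$. There are a game on $G$ whose strategy spaces are flat tori, constants $c,\beta_0>0$, and a nonempty weakly open set $\mathcal O$ of profiles with the following property. For every $\tau$ with $\Lambda(\tau)\le R$, every $\beta\ge\beta_0$, and every initial profile in $\mathcal O$,*

$$W_1(p(t),p^*)\ge c\quad\text{and}\quad\mathrm{NI}(p(t))\ge c\qquad\text{for all }t\ge0.$$

In particular, a sequence of speed vectors eventually solves each game on $G$, at each temperature, if and only if its odd separation tends to infinity.

**Remark 1.** Annealing does not help in (ii). The proof uses only a lower bound on $\beta$, so $\mathrm{NI}(p(t))\ge c$ also holds for every smooth schedule $\beta(t)\ge\beta_0$.

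**Proof sketch.** We state the three main lemmas here. Complete proofs are in the appendix.

A *ranking* partitions the players with $\tau_i>0$ into nonempty sets $V_1,\dots,V_r$. Let $V_{r+1}$ be the possibly empty set of players with $\tau_i=0$, and let $A_k=V_k\cup\dots\cup V_{r+1}$. The ranking is *admissible* if:

- **(R1)** $\tau_j\le\tau_i/R_0$ whenever $i\in V_k$ and $j\in A_{k+1}$.
- **(R2)** For each $k\le r$, there are signs $\sigma^k:A_k\to\{\pm1\}$ that are opposite on adjacent vertices and equal to $+1$ on $V_k$.

The signs make the subgame on $A_k$ a saddle problem, with functional

$$F_k(q)=\frac12\sum_{i,j\in A_k}\sigma^k_iK_{ij}(q_i,q_j)+\sum_{i\in A_k}\sigma_i^k\Big(\sum_{j\notin A_k}K_{ij}(q_i,q_j)+\beta^{-1}S(q_i)\Big).$$

Set $p^k=Q_{A_k}p$. Then $p^1=p^*$, and $p^{r+1}=p$ along (1). For $k\le r$ and $i\in V_k$, define

$$L_k=F_k(p^{k+1})-F_k(p^k),\qquad g_i^2=\int\big|\nabla\big(U_i(\cdot,p^{k+1})+\beta^{-1}\log p_i\big)\big|^2dp_i .$$

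For the two-player quasistatic flow, $L_1$ is the free energy of Ma & Ying (2022) minus its minimum. In general it behaves as an optimality gap.

**Lemma 1.** *Under (R2), for each $k\le r$,*

$$\frac{\|p^{k+1}-p^k\|^2}{2n\beta}\le L_k\le\frac{\beta}{2\lambda}\sum_{i\in V_k}g_i^2 .$$

The errors made by each player are absorbed by the dissipation of the faster players. This gives part (i).

**Lemma 2.** *If $\Lambda(\tau)\ge R_0^{\,n-1}$, an admissible ranking exists. For any admissible ranking, $L=\sum_{k\le r}L_k$ satisfies $\dot L\le-\frac{\lambda}{2\beta\tau_{\max}}L$ along (1), for $t>0$.*

For part (ii), consider a path of $s+1$ populations $q_0,\dots,q_s$ on a circle:

$$\theta_j\partial_tq_j=\partial_z\big(q_j\,(f_j'-h_j\phi')\big)+\beta^{-1}\partial_z^2q_j,\qquad h_j=\alpha(m_{j-1}-m_{j+1}),\qquad m_j=\int\phi\,dq_j.\tag{4}$$

Here $m_{-1}=m_{s+1}=0$, and $\theta_j=0$ again means that $q_j$ is the Gibbs distribution. We design the interior populations so that the even ones copy $m_0$ and the odd ones copy $m_s$. The ends then oscillate as if they were adjacent. The next lemma places no restriction on the ratios between the interior speeds, which is what allows one game to defeat all speeds.

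**Lemma 3.** *For every odd $s\ge1$, there are a circle, a smooth odd function $\phi$, smooth even functions $f_0,\dots,f_s$, and constants $\alpha,\varepsilon>0$ with the following properties. First, $\phi'=1$ at the minimizers of every $f_j$. Second, suppose that*

$$\theta_0=1,\qquad|\theta_s-1|\le\varepsilon,\qquad0\le\theta_j\le\varepsilon\ \ (0<j<s),\qquad\beta\ge1/\varepsilon .$$

*Suppose also that $W_1(q_0(0),\delta_1)<\varepsilon$, and that $W_1(q_j(0),\delta_0)<\varepsilon$ for every $j\ge1$ with $\theta_j>0$. Then the solution of (4) satisfies $m_0(t)^2+m_s(t)^2\ge3/4$ for all $t\ge0$.*

We lay copies of (4) along the odd walks of $G$, using a new coordinate for each visit to a vertex. When $\Lambda(\tau)\le R$, one copy satisfies the hypotheses of Lemma 3. This gives part (ii).

Together with Proposition 3, the main theorem answers the questions of the introduction.

**Theorem 5.** *The following are equivalent.*

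*(a) $G$ is bipartite.*

*(b) For every game on $G$, every $\beta$, and every choice of the slow player, the quasistatic flow converges weakly to $p^*$ from every initialization.*

*(c) For every game on $G$ and every $\beta$, there is $\tau\in(0,\infty)^V$ for which (1) converges weakly to $p^*$ from every initialization.*

*If $G$ is not bipartite, a single game satisfies the conclusion of Theorem 4(ii) for all $\tau$. For the triangle, one can take $\Omega_1=\Omega_2=\Omega_3=\mathbb T^4$.*

## 5 Quasistatic Langevin methods on a graph

The algorithm of Ma & Ying (2022) makes several Langevin steps for one population per step of the other. On a graph, let player $i$ make $k_i$ steps per round. With many particles and small steps, this formally becomes (1) with $\tau_i=1/k_i$. By Theorem 5, on a graph with an odd cycle there is a game for which no choice of the $k_i$ makes this limit globally convergent.

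The classical symmetrization of a game offers a way around this. Give every player a slow population $p_i$ and a fast population $q_i$, and let

$$\begin{aligned}\partial_tp_i&=\nabla\cdot\big(p_i\nabla(U_i(\cdot,q)+\beta^{-1}\log p_i)\big),\\ \delta\,\partial_tq_i&=\nabla\cdot\big(q_i\nabla(U_i(\cdot,p)+\beta^{-1}\log q_i)\big).\end{aligned}$$

This is (1) on the bipartite double cover of $G$, which is connected when $G$ has an odd cycle. Its equilibrium is $(p^*,p^*)$, and its odd separation is $1/\delta$ for $\delta\le1$. Hence it converges for small $\delta$. One can also view it as a two-player game between the slow and fast teams. So two populations per player always suffice, while one suffices for all games exactly when $G$ is bipartite.

### 5.1 Examples

**Stars.** Every odd walk joins the center to a leaf. Thus $\Lambda$ is the smallest time-scale ratio between the center and a leaf. Some leaves may be much faster than the center while others are much slower.

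**The path with four players.** For $\tau=(1,\delta,\delta^2,1)$ with small $\delta$, all neighbors are well separated, but $\Lambda=1$. One game defeats these speeds for all $\delta\le1$. For $\tau=(\delta,1,\delta^2,\delta)$, the two ends again have equal speeds, but a slower player lies between them and $\Lambda=1/\delta$. Each game is then solved for small $\delta$. Separating neighbors is therefore not sufficient, and separating all pairs on opposite sides is not necessary.

**The triangle.** The game of Theorem 5 defeats the fully nested hierarchy $\tau=(1,\delta,\delta^2)$ in all six orders, however small $\delta$ is. It also defeats the flow in which two players solve their own game exactly at every instant.

## 6 Discussion

We have determined which patterns of time-scale separation make mean-field Langevin dynamics converge in all zero-sum games on a graph. The convex free energy of the two-player quasistatic method has a counterpart on every bipartite graph. On other graphs the method can fail, even though every subgame has a unique equilibrium that depends Lipschitz continuously on the frozen players.

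Our results concern the mean-field equations with constant speeds, and we do not claim that the threshold $R_0^{\,n-1}$ is optimal. We leave open whether three players on one-dimensional strategy spaces can defeat all speeds. We also leave open whether convergence can always be restored by repeatedly changing which player is slowest.

## References

J. An and J. Lu. Convergence of two-timescale gradient descent ascent dynamics: finite-dimensional and mean-field perspectives. arXiv:2501.17122, 2025.

L. Conger, F. Hoffmann, E. Mazumdar, and L. J. Ratliff. Monotone multispecies flows. arXiv:2506.22947, 2025.

C. Daskalakis and C. H. Papadimitriou. On a network generalization of the minmax theorem. *ICALP*, 2009.

C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, and J. Bruna. A mean-field analysis of two-player zero-sum games. *NeurIPS*, 2020.

A. Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

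J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

D. S. Leslie and E. J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Ann. Appl. Probab.*, 13, 2003.

Y. Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective. *ICML*, 2023.

Y. Lu and P. Monmarché. Convergence of time-averaged mean field gradient descent dynamics for continuous multi-player zero-sum games. arXiv:2505.07642, 2025.

C. Ma and L. Ying. Provably convergent quasistatic dynamics for mean-field two-player zero-sum games. *ICLR*, 2022.

J.-C. Mourrat and L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.

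O. S. Rothaus. Diffusion on compact Riemannian manifolds and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 42, 1981.

G. Seo, M. Shin, P. Monmarché, and B. Choi. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.

G. Wang and L. Chizat. Open problem: convergence of single-timescale mean-field Langevin descent-ascent for two-player zero-sum games. *COLT*, 2024.

G. Wang and L. Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

J. Yang, N. Kiyavash, and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*, 2020.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Fix the components outside $A$. The map $(q_i)_{i\in A}\mapsto(\pi_i[q])_{i\in A}$ is weakly continuous on the compact convex set $\prod_{i\in A}\mathcal P(\Omega_i)$. It has a fixed point by the Schauder–Tychonoff theorem.

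Let $q,q'$ be fixed points for $p,p'$, and put $\psi_i=\sum_{j\notin A}\int K_{ij}(\cdot,y)\,(p_j-p_j')(dy)$. For $i\in A$,

$$\beta^{-1}\log\frac{q_i}{q_i'}=-\psi_i-\sum_{j\in A}\int K_{ij}(\cdot,y)\,(q_j-q_j')(dy)+\text{const}.$$

Integrate against $q_i-q_i'$ and sum over $i\in A$. The double sum vanishes by antisymmetry, so Pinsker's inequality gives

$$\sum_{i\in A}\|q_i-q_i'\|_1^2\le\beta\sum_{i\in A}\|\psi_i\|_\infty\|q_i-q_i'\|_1 .$$

Since $\|\psi_i\|_\infty\le\kappa W_1(p,p')$, this proves uniqueness and Lipschitz dependence in $L^1$. The identity $\log q_i=-\beta U_i(\cdot,q)-\log Z_i(q)$ then gives the claim in the supremum norm. ∎

### A.2 Proof of Proposition 2

Eliminate the players with $\tau_i=0$ by Proposition 1. What remains is a McKean–Vlasov system with nondegenerate noise. Its drifts are uniformly smooth in space, and they are Lipschitz in the laws for $W_1$, hence also for total variation.

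By Girsanov's theorem and Pinsker's inequality, the laws generated by two drifts $b,b'$ from the same initial law satisfy $\|p(t)-p'(t)\|^2\le C\int_0^t\|b-b'\|_\infty^2$. Picard iteration is therefore a contraction on time intervals of a fixed length. This gives global existence and uniqueness.

Integrals of smooth functions against the solution are Lipschitz in time. By the estimate in A.1, so are the drifts and their spatial derivatives. Parabolic regularity and the strong maximum principle give the remaining claims. ∎

### A.3 Proof of Proposition 3

If a walk visits a vertex at two indices of the same parity, delete the part between them. This preserves the ends and the parity, and does not increase the ratio in (2). Hence some minimizing walk has at most $2n$ entries.

If $G$ has an odd cycle, start at a player with $\tau_i=\tau_{\max}$, walk to the cycle, go around it, and return the same way. This odd walk has ratio $1$.

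If $G$ is bipartite, every odd walk has one end on each side, which proves the last claim. ∎

## B Proofs of Theorems 4 and 5

### B.1 Proof of Lemma 1

Split $A_k=A^+\cup A^-$ according to $\sigma^k$. Keep the components outside $A_k$ fixed and write $F_k(q)=F(q_+,q_-)$. On each edge inside $A_k$ we have $\sigma^k_iK_{ij}(q_i,q_j)=\sigma^k_jK_{ji}(q_j,q_i)$. Neither $A^+$ nor $A^-$ contains an edge. Therefore, for some functionals $C_1,C_2$,

$$\begin{aligned}F(q_+,q_-)&=C_1(q_-)+\beta^{-1}\sum_{i\in A^+}\mathrm{KL}(q_i\,|\,\pi_i[q])\\&=C_2(q_+)-\beta^{-1}\sum_{i\in A^-}\mathrm{KL}(q_i\,|\,\pi_i[q]).\end{aligned}\tag{5}$$

The responses in the first line do not depend on $q_+$, and those in the second do not depend on $q_-$.

Let $a=p^{k+1}$ and $b=p^k$. Then $b_i=\pi_i[b]$ on $A_k$, and $a_i=\pi_i[a]$ on $A_{k+1}$, which contains $A^-$. Adding and subtracting $F(a_+,b_-)$ gives

$$\beta L_k=\sum_{i\in A^-}\mathrm{KL}(b_i\,|\,a_i)+\sum_{i\in A^+}\mathrm{KL}(a_i\,|\,b_i)\ge\frac{\|a-b\|^2}{2n},$$

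by the Pinsker and Cauchy–Schwarz inequalities.

For the upper bound, (5) gives $F(b_+,b_-)\ge F(b_+,a_-)\ge C_1(a_-)$. Hence $\beta L_k\le\sum_{i\in A^+}\mathrm{KL}(a_i\,|\,\pi_i[a])$. The terms with $i\notin V_k$ vanish. By (3), each remaining term is at most $\beta^2g_i^2/(2\lambda)$. ∎

### B.2 Proof of Lemma 2 and Theorem 4(i)

**The ranking.** List the positive $\tau_i$ in decreasing order, and cut the list wherever consecutive entries have ratio at least $R_0$. The resulting ranking satisfies (R1). Within a rank, all ratios are less than $R_0^{\,n-1}$.

Since $\Lambda(\tau)>1$, the graph is bipartite. Suppose that two members of $V_k$ lie on opposite sides and in the same component of the subgraph induced by $A_k$. They are joined by an odd walk inside $A_k$, whose ratio in (2) is less than $R_0^{\,n-1}$. This contradicts the hypothesis. We can therefore choose the signs on each component so that (R2) holds.

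**The derivative.** For $t>0$, the components with $\tau_i>0$ are $C^1$ curves of positive continuous densities. By Proposition 1, the equilibrated components of $p^k$ and $p^{k+1}$ change by $O(h)$ in the supremum norm during a time $h$. The first variation of $F_k$ in each such component is constant, by (5), so these changes contribute $o(h)$. It follows that

$$\dot L_k=\sum_{i\in V_k}\int\big(U_i(\cdot,p^{k+1})+\beta^{-1}\log p_i\big)\,\partial_tp_i+\sum_{i\notin A_k}\sum_{j\in A_k}\sigma_j^kK_{ji}\big(p_j^{k+1}-p_j^k,\ \partial_tp_i\big).\tag{6}$$

Put $d_k=\|p^{k+1}-p^k\|$ and $D_k=\sum_{k<l\le r}d_l$, so that $\|p-p^{k+1}\|\le D_k$. Fix $i\in V_k$. Then

$$|\nabla U_i(\cdot,p)-\nabla U_i(\cdot,p^{k+1})|\le\kappa D_k .$$

Insert (1) into (6) and integrate by parts. The motion of player $i$ contributes:

- at most $\tau_i^{-1}(-g_i^2+\kappa D_kg_i)$ to $\dot L_k$;
- at most $\tau_i^{-1}\kappa d_l(g_i+\kappa D_k)$ to $\dot L_l$ for each $l>k$;
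- nothing to $\dot L_l$ for $l<k$.

Its total contribution is at most

$$\tau_i^{-1}\big(-g_i^2+2\kappa D_kg_i+\kappa^2D_k^2\big)\le\tau_i^{-1}\big(-\tfrac12g_i^2+3\kappa^2D_k^2\big).$$

By Lemma 1,

$$D_k^2\le n\sum_{k<l\le r}d_l^2\le\frac{n^2\beta^2}{\lambda}\sum_{k<l\le r}\ \sum_{j\in V_l}g_j^2 .$$

For every $j$ in this sum, (R1) gives $\tau_i^{-1}\le(R_0\tau_j)^{-1}$. Summing over $i$ and using Lemma 1 again,

$$\dot L\le-\Big(\frac12-\frac{3n^3\kappa^2\beta^2}{\lambda R_0}\Big)\sum_{j:\,\tau_j>0}\frac{g_j^2}{\tau_j}\le-\frac1{4\tau_{\max}}\sum_{j:\,\tau_j>0}g_j^2\le-\frac{\lambda}{2\beta\tau_{\max}}L .$$

This proves Lemma 2. Finally, $L$ is finite at positive times, and $\|p-p^*\|^2\le n\sum_kd_k^2\le2n^2\beta L$. Theorem 4(i) follows. ∎

### B.3 Proof of Lemma 3

We choose the parameters in the following order: a large absolute constant $\alpha\ge1$, a small $\eta\in(0,1]$, a large $\ell\ge2$, and a small $\varepsilon$.

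The letter $C$ denotes absolute constants, and $C_s$ denotes constants depending only on $s$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, for fixed $s,\alpha,\eta,\ell$. It is uniform in time and in all the data allowed by the lemma. We take $\varepsilon$ small enough that each of the finitely many $o(1)$ terms below is at most $\alpha^{-2}/2$ in absolute value.

**The construction.** Put

$$P_0(z)=P_s(z)=z^3-z,\qquad P_j(z)=\eta(z^3+z)\quad(0<j<s).$$

Choose $\ell$ so that $P_j(z)\ge12\alpha\ell$ for all $j$ and all $z\ge\ell$. The circle is $[-6\ell,6\ell]$ with its ends identified.

Let $\phi$ be smooth and odd, with $|\phi'|\le1$, $\phi(z)=z$ for $|z|\le2\ell$, and $\phi(z)=0$ for $|z|\ge5\ell$. Then $|\phi|\le3\ell$ and $|h_j|\le6\alpha\ell$.

Let $f_j$ be smooth and even on the circle, with $f_j'=P_j$ on $[-5\ell,5\ell]$, $f_j'>0$ on $[5\ell,6\ell)$, and $f_j''(6\ell)<0$. Its minimizers are $\pm1$ or $0$, where $\phi'=1$.

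**Step 1: confinement.** Choose a smooth even function $H$ on the circle that vanishes on $[-\ell,\ell]$, has $H'>0$ on $(\ell,6\ell)$, and has $H''(6\ell)<0$. After multiplying $H$ by a small constant, $H'\le f_j'/2$ on $[\ell,6\ell]$ for all $j$.

For $|z|\ge\ell$ we have $|h_j\phi'|\le|f_j'|/2$. Hence the drift $b_j=-f_j'+h_j\phi'$ satisfies $b_jH'\le-(H')^2$ everywhere. Let $\mathcal L_j=b_j\partial_z+\beta^{-1}\partial_z^2$ and $\chi=1/(2\varepsilon)\le\beta/2$. Then

$$\mathcal L_je^{\chi H}\le\frac\chi\beta\,e^{\chi H}\big(H''-\chi(H')^2\big).$$

Put $H_0=H(2\ell)/2$ and $a=-H''(6\ell)/2$. On $\{H\ge H_0\}$, the only zero of $H'$ is $6\ell$. So for small $\varepsilon$, we have $H''-\chi(H')^2\le-a$ on this set. With $a'=1+\|H''\|_\infty/a$, it follows on the whole circle that

$$\mathcal L_je^{\chi H}\le\frac{a\chi}\beta\big(a'e^{\chi H_0}-e^{\chi H}\big).$$

If $\theta_j=0$, integrating against the Gibbs distribution gives $\int e^{\chi H}dq_j\le a'e^{\chi H_0}$.

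If $\theta_j>0$, regard (4) as a linear equation with given $h_j(t)$. The same bound then holds at all times for the part of the mass that starts in $[-\ell,\ell]$. The remaining mass is at most $\varepsilon$. In both cases, Markov's inequality gives

$$q_j(t)\{|z|>2\ell\}\le\varepsilon+a'e^{-\chi H_0}=o(1).$$

Let $Z_j=\phi(z)$ with $z\sim q_j(t)$. Testing (4) against $\phi^k$ yields

$$\theta_j\frac{d}{dt}\mathbb EZ_j^k=k\,\mathbb E\big[Z_j^{k-1}\big(h_j-P_j(Z_j)\big)\big]+o(1),\qquad1\le k\le6.\tag{7}$$

The left side is read as zero when $\theta_j=0$. All terms are bounded independently of $\varepsilon$, so we may replace $\theta_s$ by $1$. For the same reason, polynomials in the moments of $Z_0$ and $Z_s$ can be differentiated using (7), with error $o(1)$.

**Step 2: moments of the ends.** Write $u=m_0$, $v=m_s$, and $\rho=u^2+v^2$. Let $\mu_k$ and $\nu_k$ be the central moments of $Z_0$ and $Z_s$. Initially $\rho=1+o(1)$, and $\mu_k,\nu_k=o(1)$ for $2\le k\le6$.

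Let $X,X'$ be independent copies of $Z_0$, and put $B=\mathbb E(X-X')^6$. Since $x^2+xy+y^2\ge(x-y)^2/4$, (7) and Jensen's inequality give

$$\dot B\le6B-\tfrac32B^{4/3}+o(1).$$

The right side is negative at $B=125$, and $B(0)=o(1)$. Hence $\mu_6\le B\le125$ at all times, and likewise $\nu_6\le125$. All central moments of order at most six are therefore bounded by absolute constants.

Define the transmission error $\zeta=(\zeta_1,\zeta_2)=\alpha\,(v-m_1,\ m_{s-1}-u)$. From (7),

$$\begin{aligned}\dot u&=-\alpha v+u-u^3-3u\mu_2-\mu_3+\zeta_1+o(1),\\ \dot v&=\alpha u+v-v^3-3v\nu_2-\nu_3+\zeta_2+o(1),\\ \dot\mu_2&=(2-6u^2)\mu_2-6u\mu_3-2\mu_4+o(1),\\ \dot\mu_3&=(3-9u^2)\mu_3-9u(\mu_4-\mu_2^2)-3(\mu_5-\mu_2\mu_3)+o(1).\end{aligned}\tag{8}$$

The last two equations also hold with $(v,\nu)$ in place of $(u,\mu)$. The rotation cancels in the equation for $\rho$:

$$\dot\rho=2\rho-2(u^4+v^4)-6(u^2\mu_2+v^2\nu_2)-2(u\mu_3+v\nu_3)+2(u\zeta_1+v\zeta_2)+o(1).\tag{9}$$

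Using $u^4+v^4\ge\rho^2/2$, we get $\dot\rho\le-\rho+C+|\zeta|^2$. Hence there is an absolute constant $M$ such that

$$\rho(t)\le M+\omega(t),\qquad\omega(t):=\int_0^te^{-(t-t')/4}|\zeta(t')|^2dt'.\tag{10}$$

**Step 3: the interior copies the ends.** We claim that

$$\omega(t)\le\alpha^{-2}\quad\text{and}\quad\rho(t)\le M+1\qquad\text{for all }t\ge0.\tag{11}$$

For $s=1$ we have $\zeta=0$, so assume $s\ge3$. By (10) and continuity, it suffices to prove $\omega\le\alpha^{-2}$ on every interval $[0,T]$ on which $\rho\le M+2$. We will use the identity

$$\sum_{j=1}^{s-1}w_j(w_{j-1}-w_{j+1})=0\qquad\text{whenever }w_0=w_s=0.\tag{12}$$

All sums in this step run over $0<j<s$.

First consider the static problem

$$P_j(\xi_j)=\alpha(\xi_{j-1}-\xi_{j+1})\quad(0<j<s),\qquad\xi_0=u,\quad\xi_s=v.\tag{13}$$

By (12) and $P_j'\ge\eta$, this is a smooth, strongly monotone system in the interior unknowns. It has a unique solution $\xi(u,v)$, which is smooth in $(u,v)$.

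Let $\bar\xi_j=u$ for even $j$ and $\bar\xi_j=v$ for odd $j$. Because $s$ is odd, $w=\xi-\bar\xi$ vanishes at both ends. Also $\xi_{j-1}-\xi_{j+1}=w_{j-1}-w_{j+1}$. Multiplying (13) by $w_j$ and using (12) gives $\sum w_j(\xi_j^3+\xi_j)=0$. Since $z^3+z$ has derivative at least one,

$$|w|^2\le-\sum w_j(\bar\xi_j^3+\bar\xi_j)\le C_s|w| .$$

Thus $|\xi|\le C_s$, and (13) gives $\alpha|\xi_{j-1}-\xi_{j+1}|\le C_s\eta$. Summing separately over even and odd $j$,

$$\alpha|\xi_1-v|+\alpha|\xi_{s-1}-u|\le C_s\eta .\tag{14}$$

Now let $\xi=\xi(u(t),v(t))$ and $y_j=m_j-\xi_j$, so that $y_0=y_s=0$. Define

$$\mathcal E=\frac12\sum\theta_j\,\mathbb E(Z_j-\xi_j)^2 .$$

The weights $\theta_j$ make the coupling terms cancel, whatever the interior speeds are. Since $\theta_j\le\varepsilon$, and since $\dot u,\dot v$ are bounded independently of $\varepsilon$, both $\mathcal E$ and $\theta_j\dot\xi_j$ are $o(1)$. By (13), $h_j=P_j(\xi_j)+\alpha(y_{j-1}-y_{j+1})$. So (7) and (12) give

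$$\dot{\mathcal E}=-\sum\mathbb E\big[(Z_j-\xi_j)\big(P_j(Z_j)-P_j(\xi_j)\big)\big]+o(1)\le-\eta|y|^2+o(1).$$

Multiply by $e^{-(t-t')/4}$ and integrate by parts in $t'$. Since $\mathcal E=o(1)$, we obtain

$$\int_0^te^{-(t-t')/4}|y(t')|^2dt'=o(1).$$

By (14), $|\zeta|\le C_s\eta+2\alpha|y|$. Therefore $\omega\le C_s\eta^2+o(1)$. Choosing $\eta$ with $C_s\eta^2\le\alpha^{-2}/2$ proves (11).

**Step 4: the oscillation persists.** Consider an interval $[0,T]$ on which $\rho\ge3/4$. To average over the fast rotation, define

$$J=\mu_2+\frac3\alpha(uv\mu_2+2v\mu_3),\qquad\tilde J=\nu_2-\frac3\alpha(uv\nu_2+2u\nu_3).$$

By Step 2 and (11), $|J-\mu_2|\le C/\alpha$ and $|\dot\mu_2|+|\dot\mu_3|\le C$. Moreover, (8) gives

$$\Big|\frac{d}{dt}(uv)-\alpha(u^2-v^2)\Big|+|\dot v-\alpha u|+|\dot u+\alpha v|\le C(1+|\zeta|).$$

Consequently,

$$\begin{aligned}\dot J&\le(2-6u^2)\mu_2-6u\mu_3+3(u^2-v^2)\mu_2+6u\mu_3+\frac C\alpha(1+|\zeta|)\\&=(2-3\rho)\mu_2+\frac C\alpha(1+|\zeta|)\\&\le-\frac14J+\frac C\alpha(1+|\zeta|^2).\end{aligned}$$

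The same computation applies to $\tilde J$. Both start below $C/\alpha$, so Grönwall's inequality and (11) give $\mu_2,\nu_2\le C/\alpha$. Then $|\mu_3|\le(\mu_2\mu_4)^{1/2}\le C\alpha^{-1/2}$, and likewise for $\nu_3$.

Insert these bounds into (9). Using $u^4+v^4\le\rho^2$ and $2|\zeta|\le\alpha^{-1}+\alpha|\zeta|^2$, we get

$$\frac d{dt}(1-\rho)\le-2\rho\,(1-\rho)+C\alpha^{-1/2}+C\alpha|\zeta|^2 .$$

Since $2\rho\ge3/2$ on $[0,T]$, Grönwall's inequality gives

$$1-\rho(t)\le o(1)+C\alpha^{-1/2}+C\alpha\,\omega(t)\le C\alpha^{-1/2}.$$

The last constant is absolute, so we can fix $\alpha$ at the outset with $C\alpha^{-1/2}\le1/8$. Then $\rho\ge7/8$ on $[0,T]$. By continuity, $\rho$ never reaches $3/4$. ∎

### B.4 Proof of Theorem 4(ii)

**One copy of the path.** Take an odd walk $(i_0,\dots,i_s)$, the objects of Lemma 3 for this $s$, and positive integers $N_0,\dots,N_s$. For each $j$, give player $i_j$ a new coordinate $x_j\in\mathbb R/\mathbb Z$, and put $z_j=12\ell N_jx_j$ modulo $12\ell$. For $0\le j<s$, add

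$$\alpha\,\phi(z_j)\phi(z_{j+1})+f_j(z_j)-\mathbf 1_{\{j=s-1\}}f_s(z_s)$$

to $K_{i_ji_{j+1}}$, and subtract the same function from $K_{i_{j+1}i_j}$.

We will install finitely many such copies on disjoint coordinates. Each $U_i$ is then a sum of functions of single coordinates. Up to a constant, the term depending on $x_j$ is $f_j(z_j)-h_j\phi(z_j)$. Testing (1) against functions of $z_j$ shows that the laws $q_j$ of the $z_j$ in one copy solve a closed system. No independence between coordinates is needed. After a linear change of time, and provided $\tau_{i_0}>0$, this system is (4) with

$$\theta_j=\frac{\tau_{i_j}}{\tau_{i_0}}\cdot\frac{N_0^2}{N_j^2}.\tag{15}$$

**The game.** Consider every odd walk of length $s\le2n-1$, with the corresponding $\varepsilon$ from Lemma 3. By density of the rationals and compactness, there is a finite set of pairs $(N_0,N_s)$ such that every $a\in[1/R,R]$ satisfies $|aN_0^2/N_s^2-1|\le\varepsilon$ for one of them.

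Install one copy for each walk and each pair. Choose its interior integers so that $RN_0^2/N_j^2\le\varepsilon$. Every player receives a coordinate, because every edge is an odd walk.

Let $\beta_0$ be the largest of the numbers $1/\varepsilon$. Let $\mathcal O$ consist of the profiles for which, in every copy, $W_1(q_0,\delta_1)<\varepsilon$ and $W_1(q_j,\delta_0)<\varepsilon$ for all $j\ge1$. This set is nonempty and weakly open.

Suppose that $\Lambda(\tau)\le R$, and take a minimizing walk from Proposition 3. It satisfies $\tau_{i_s}/\tau_{i_0}\in[1/R,R]$ and $\tau_{i_j}/\tau_{i_0}\le R$ for all $j$. By (15), one of its copies meets the hypotheses of Lemma 3. In that copy, $m_0^2+m_s^2\ge3/4$ at all times.

**Distance from equilibrium.** The game is invariant under changing the signs of all coordinates. By uniqueness, so is $p^*$, and hence every $m_j$ vanishes at $p^*$. Each $m_j$ is the integral of a fixed Lipschitz function, and there are finitely many copies. Therefore $W_1(p(t),p^*)\ge c$ for a constant $c>0$ depending only on the game.

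**The Nikaidô–Isoda error.** Since the potentials are additive, $\mathrm{NI}$ is a sum of nonnegative terms, one for each coordinate. Keep only the terms of the oscillating copy. Using $\sum_{j=0}^sh_jm_j=0$, we get

$$\mathrm{NI}(p)\ge\sum_{j=0}^s\gamma_j(h_j),\qquad\gamma_j(h):=\min f_j-\min(f_j-h\phi).$$

Each $\gamma_j$ is continuous and vanishes at zero. It is positive for $h\ne0$, because $f_j-h\phi$ has derivative $-h$ at a minimizer of $f_j$.

Suppose that all $h_j$ vanish. Starting from $m_{-1}=0$, all $m_j$ with odd index vanish. Starting from $m_{s+1}=0$, all those with even index vanish. Thus $\sum_j\gamma_j(h_j)$ has a positive minimum on the compact set

$$\{m\in[-3\ell,3\ell]^{s+1}:\ m_0^2+m_s^2\ge3/4\}.$$

Taking the minimum over the finitely many copies completes the proof. ∎

### B.5 Proof of Theorem 5

Suppose that $G$ is bipartite. It has no closed odd walk, so every quasistatic flow has $\Lambda=\infty$, and (b) follows from Theorem 4(i). The last part of Proposition 3, with small $\delta>0$, gives (c).

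Suppose that $G$ is not bipartite. Then $\Lambda(\tau)=1$ for all $\tau$. The game of Theorem 4(ii) with $R=1$ therefore defeats every $\tau$, and both (b) and (c) fail.

For the triangle, it is enough to install three copies, along the walks $(1,2,3,1)$, $(2,3,1,2)$ and $(3,1,2,3)$. In each copy take $N_0=N_3=1$ and $N_1=N_2\ge\varepsilon^{-1/2}$. For any $\tau$, (15) shows that the copy starting at a slowest player satisfies Lemma 3. The rest of B.4 applies unchanged. Each player appears four times in these walks, so each strategy space is $\mathbb T^4$. ∎
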